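# Spatial disaggregation of time series with unknown weights and unknown nonlinear responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial disaggregation usually takes the weight matrix as known and the effect of the regional indicators as linear. We show that both assumptions can be dropped together, because nonlinearity makes the weights visible in the national total. The model has a fixed number of regions, unknown nonnegative weights, and unknown increasing responses that satisfy a contraction condition. Suppose that the indicators vary over a connected open set, and that all responses have nonzero curvature at one of its points. If the network avoids two explicit configurations, the total determines the weights and, up to additive constants, every regional mean. The condition is exact: any other network is unidentified for some such responses. Under the same condition, with smoothness bounds and a density assumption on the indicators, least squares on the totals estimates the regional means at the univariate nonparametric rate, up to constants and on compact subsets of the domain. This rate is minimax even when the whole regional panel is observed. The weights can be estimated at rate $T^{-1/2}$. The errors may be autoregressive, with heteroskedastic sub-Gaussian innovations.

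## 1. Introduction

Statistical agencies often need regional series when only their national sum is measured. Chow and Lin (1971) treat the analogous temporal problem by regressing the aggregate on indicators, and Polasek et al. (2010) develop a spatial version. Tobar et al. (2025) combine a spatial autoregressive (SAR) model, autoregressive errors and a few observed regional values, called anchors, to split Spanish GDP among 17 regions.

Tobar et al. list a known weight matrix and a linear response among their limitations. Their application shows how much the first matters. Without anchors, the reported mean absolute percentage error is 0.84 with one weight matrix and 0.15 with another. Making that comparison requires the regional data that disaggregation is meant to supply. The underlying question is whether the total itself can determine the network and the regional series.

Existing identification results use richer observations or dynamic propagation. De Paula et al. (2025) identify unknown weights in a linear model from the full panel. Xu and Lee (2015) study a nonlinear SAR model with known weights and observed regional outcomes. In linear dynamical networks, an observable output identifies the topology when all nodes are excited (van Waarde et al., 2021). Vizuete and Hendrickx (2024) show that nonlinearity reduces the number of measurements needed, for known graphs whose edges act with a delay. To our knowledge, no such result covers a simultaneous system with an unknown graph and unknown responses, observed only through its sum.

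This article treats that case, for nonnegative weights and increasing, contractive responses. First, we characterize exactly the networks that the total identifies for all curved responses (Theorem 1). Second, when independent Gaussian shocks of equal variance pass through the network, we show that every network is identified, provided no response is affine (Theorem 2). Third, under the conditions of Theorem 1 i) and smoothness bounds, we prove that the national error controls the regional error (Theorem 3). Finally, under a sampling assumption, we obtain the minimax rate for the regional means and the parametric rate for the weights (Theorem 4). Throughout, regional means are recovered up to constants, which must come from anchors.

The geometric idea behind Theorem 1 is classical. The graph of the national mean is a sum of $n$ curves, and hypersurfaces with two such representations were studied by Lie and Wirtinger (see Little, 1983; Agostini et al., 2021). Our curves are planar, which leads to a combinatorial criterion that we prove directly. Eliminating summands by directional derivatives is a standard device for ridge functions (Pinkus, 2015). The estimator of the weights adapts the balancing method of Hirshberg and Wager (2021).

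## 2. Nonlinear spatial autoregressive model

### 2.1. Definition of the model

Fix $n\ge2$ regions. For $t=1,\dots,T$ we observe indicators $z_t\in\mathbb R^n$ and the total $y_t=\sum_iY_{it}$. The unobserved regional series satisfy

$$
Y_{it}=m_i(z_t)+u_{it},\qquad m_i(z)=g_i\Big(z_i+\sum_jw_{ij}m_j(z)\Big),\qquad \mathbb E(u_{it}\mid z_t)=0. \tag{1}
$$

Each region responds to the expected outcomes of its neighbours, as in Brock and Durlauf (2001). The spatial coefficient is absorbed in $W=(w_{ij})$, and intercepts and slopes are absorbed in the $g_i$. With affine responses, (1) is the reduced form of a linear SAR model.

Write $\theta=(W,g)$, and define the regional indices and the national mean by

$$
x(z)=z+Wm(z),\qquad F(z)=\mathbf 1^\top m(z)=\mathbb E(y_t\mid z_t=z).
$$

Let $\mathcal C=\{c\in\mathbb R^n:\mathbf 1^\top c=0\}$. For $c\in\mathcal C$, replacing $g_i$ by $g_i(\cdot+(Wc)_i)-c_i$ changes $m$ to $m-c$ and preserves $F$. We call this a *shift*. No method based on totals can detect it.

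### 2.2. Identification

**Assumption 1.** The matrix $W$ is nonnegative with zero diagonal. Each $g_i\in C^2(\mathbb R)$ has a positive, bounded derivative, and $\sup g_i'\cdot\sum_jw_{ij}<1$.

Assumption 1 makes the system in (1) a contraction, so $m$ is well defined. A pair $\theta$ that satisfies it is called a *structure*.

Let $\mathcal Z$ be a bounded connected open set on which $F$ is observed. It may be arbitrarily small. We say that $\theta$ is *identified* if every structure $\tilde\theta$ with $\tilde F=F$ on $\mathcal Z$ has $\tilde W=W$ and $\tilde m=m+c$ on $\mathcal Z$ for some $c\in\mathcal C$. The competitor $\tilde\theta$ need only satisfy Assumption 1.

**Assumption 2.** There is $z^0\in\mathcal Z$ with $g_i''(x_i(z^0))\ne0$ for all $i$.

By Lemma 1 below, Assumption 2 says that the Hessian of $F$ is nonsingular somewhere in $\mathcal Z$. It is therefore a property of the observed regression.

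A *witness* for two regions $i,j$ is a region $k\notin\{i,j\}$ with $w_{ki}\neq w_{kj}$. Two regions without a witness are *twins*. A *rainbow cycle* is a cyclic sequence of at least three distinct regions in which each consecutive pair has exactly one witness, and these witnesses are all different.

**Assumption 3.** The matrix $W$ has neither twins nor a rainbow cycle.

Assumption 3 holds whenever every pair of regions has two witnesses. Section 3 gives examples.

**Theorem 1.**

i) *Under Assumptions 1–3, $\theta$ is identified.*

ii) *Let $W$ be nonnegative with zero diagonal and violate Assumption 3. Then there are $g$, $\mathcal Z$ and $\tilde W\ne W$ such that $(W,g)$ and $(\tilde W,g)$ satisfy Assumptions 1–2 and have the same $F$ on $\mathcal Z$, while $\tilde m-m$ is not constant.*

iii) *Under Assumptions 1–2, suppose that no $g_j''$ is a rational function of $g_j'$ near $x_j(z^0)$. Then $\theta$ is identified, whatever $W$ is. This covers logistic and probit responses with arbitrary locations and scales.*

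*Proof.* See Appendix B. ∎

In the usual simultaneous SAR specification, the shocks also pass through the network:

$$
Y_{it}=g_i\Big(z_{it}+u_{it}+\sum_jw_{ij}Y_{jt}\Big),\qquad\text{that is,}\qquad Y_t=m(z_t+u_t). \tag{2}
$$

With the Gaussian shocks of Tobar et al., this version needs no condition on the network.

**Theorem 2.** *In model (2), let $u_t\sim\mathcal N(0,\sigma^2I)$ be independent of $z_t$, with $\sigma>0$ unknown. Suppose that Assumption 1 holds and that no $g_i$ is affine. Let another structure, with variance $\tilde\sigma^2>0$, give the same law of $y_t$ given $z_t=z$ for all $z\in\mathcal Z$. Then $\tilde\sigma=\sigma$, $\tilde W=W$, and $\tilde m=m+c$ on $\mathbb R^n$ for some $c\in\mathcal C$.*

*Proof.* See Appendix C. ∎

The remaining results concern model (1).

### 2.3. Comparison between the national and regional errors

Fix an integer $s\ge3$ and $M>1$. Let $\Theta$ be the set of structures such that

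$$
w_{ij}\le M,\qquad |g_i(0)|\le M,\qquad g_i'\ge 1/M,\qquad g_i'\sum_jw_{ij}\le1-1/M,
$$

and $g_i,g_i',\dots,g_i^{(s-1)}$ are $M$-Lipschitz. For bounded indicators, only the values of $g_i$ on a bounded interval matter. By the Arzelà–Ascoli theorem, $\Theta$ is compact under convergence of $W$ and local $C^2$ convergence of $g$.

Let $\Theta_0\subset\Theta$ be a compact set of structures satisfying Assumptions 2–3. For a compact set $K\subset\mathcal Z$ with nonempty interior, define the regional error

$$
\Delta_K(\tilde m,m)=\min_{c\in\mathcal C}\|\tilde m-m-c\|_{L^2(K)}.
$$

**Theorem 3.** *There is a constant $C$, depending on $\Theta$, $\Theta_0$, $K$ and $\mathcal Z$, such that for all $\theta\in\Theta_0$ and $\tilde\theta\in\Theta$,*

$$
|\tilde W-W|+\Delta_K(\tilde m,m)\le C\,\|\tilde F-F\|_{L^2(\mathcal Z)}. \tag{3}
$$

*Proof.* See Appendix D. ∎

Hence any procedure that returns an element of $\Theta$ converges at least as fast for the regions as it does for the total.

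### 2.4. Estimation

**Assumption 4.** There are $\kappa>1$, an integer $b\ge1$ and $|\phi|<1$ with the following properties.

- The $z_t$ lie in a fixed bounded set $\mathcal B\supset\mathcal Z$. Given $(z_v)_{v\le t-b}$, the law of $z_t$ has a density $f_t$ on $\mathcal Z$ with $1/\kappa\le f_t\le\kappa$.
- The aggregated errors are $\varepsilon_t=\sum_iu_{it}=\sum_{l\ge0}\phi^l\xi_{t-l}$. The $\xi_t$ are independent of each other and of the indicators, and $\mathbb Ee^{\lambda\xi_t}\le e^{\kappa\lambda^2}$ for all real $\lambda$.

Assumption 4 does not require identically distributed innovations, and it does not restrict the correlation of the errors across regions.

Put $\epsilon_T=T^{-s/(2s+1)}$. Let $\Theta_T\subset\Theta$ be a smallest set whose national means approximate every national mean of $\Theta$ within $\epsilon_T$, uniformly on $\mathcal B$. The procedure is as follows.

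- **Step 1.** Choose $\hat\theta\in\Theta_T$ to minimize $\sum_t(y_t-F_\theta(z_t))^2$.
- **Step 2.** Let $\hat c_i$ be the average of $Y_{it}-\hat m_i(z_t)$ over the anchors of region $i$, or zero if it has none.
- **Step 3.** For a vector $\lambda$ with $\mathbf 1^\top\lambda=1$, set
$$\hat Y_t=\hat m(z_t)+\hat c+\lambda\big(y_t-\hat F(z_t)-\mathbf 1^\top\hat c\big).$$

Steps 2 and 3 are the usual anchoring and benchmarking adjustments, and they give $\mathbf 1^\top\hat Y_t=y_t$. Step 1 uses no regional outcome.

**Theorem 4.**

i) *Under Assumption 4,*
$$\sup_{\theta\in\Theta_0}\mathbb E\big[|\hat W-W|^2+\Delta_K(\hat m,m)^2\big]\le C\,T^{-2s/(2s+1)}.$$

ii) *Let $\theta^*$ satisfy Assumptions 2–3 and the conditions defining $\Theta$ with a constant smaller than $M$. Let the $z_t$ be independent and uniform on $\mathcal Z$, and let the $u_{it}$ be independent standard normal variables, independent of the indicators. There is an admissible $\Theta_0\ni\theta^*$, with $W$ fixed, on which every estimator based on the full panel $(z_{it},Y_{it})$ has maximal risk at least $C^{-1}T^{-2s/(2s+1)}$ for the loss $\Delta_K^2$.*

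iii) *Under Assumption 4, let $\theta\in\Theta_0$ and let $z^0$ be interior to $K$. Then the corrected estimator $\check W$ in (13), computed from totals and indicators, satisfies $\check W-W=O_P(T^{-1/2})$.*

*Proof.* See Appendix E. ∎

## 3. Examples

**Dense weights.** If $n\ge4$ and the off-diagonal entries of each row are distinct, every pair has $n-2\ge2$ witnesses. This covers Gower-type weights without ties.

**Grids.** Take a square grid of side at least three with queen contiguity, as in the simulations of Tobar et al., and give its links any positive weights. The closed neighbourhoods of two adjacent cells are distinct rectangles with sides at least two, and both contain the pair. Their symmetric difference supplies two witnesses. If two cells are at least two rows apart, a same-row neighbour of each is a witness, and likewise for columns. Assumption 3 therefore holds.

**A ring.** In the directed ring $w_{i,i-1}=1$ with $n\ge3$, the pair $(j,j+1)$ has the single witness $j+2$, so there is a rainbow cycle. Take $n=3$, large indicators, and $g_i(x)=\log(1-e^{-x})$ for large $x$. With $A_i=e^{m_i}$ and $B_i=e^{-z_i}$, the model is $A_i=1-B_i/A_{i-1}$.

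Multiplying the three matrices $\left(\begin{smallmatrix}1&-B_i\\1&0\end{smallmatrix}\right)$ shows that $e^F=A_1A_2A_3$ is the larger root of

$$
\lambda^2-(1-B_1-B_2-B_3)\lambda+B_1B_2B_3=0.
$$

This equation is symmetric in the $B_i$, so reversing the ring preserves the total. It changes $A_1$ from $1-B_1-B_1B_3+\cdots$ to $1-B_1-B_1B_2+\cdots$.

**Linear responses.** If all $g_i$ are affine, $F$ is affine and can be reproduced with $W=0$. Even one affine region $k$ destroys identification when all off-diagonal weights are positive. To see this, take $j\neq k$ and substitute $\tilde m_k=m_k+\eta m_j$ and $\tilde m_j=(1-\eta)m_j$ in the equations $z_i=g_i^{-1}(m_i)-\sum_lw_{il}m_l$. For small $\eta>0$ the result is another structure with the same total.

### Limitations

The number of regions is fixed, and the constant in (3) is not explicit. The theorems therefore do not guarantee accuracy for a sample as short as the 22 years of the Spanish application. Each region needs its own continuously varying indicator. The rates concern regional means, since the errors $u_{it}$ cannot be recovered from their sum. Step 1 is a global search, and we make no claim about its computational cost.

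## 4. Conclusions

In the linear SAR model, the national regression cannot separate the network from the regional responses. In model (1) with curved responses it determines both, up to shifts, whenever the network has no twins and no rainbow cycle. Under the smoothness and sampling assumptions above, aggregation then costs nothing in the minimax rate. The main open question is how the constant in (3) grows with $n$ for sparse maps.

## Appendix A. Matrices and preliminary results

Let $G=\operatorname{diag}(g_i'(x_i))$. By Assumption 1, $GW$ is nonnegative with row sums bounded away from one. Hence $x\mapsto z=x-Wg(x)$ is a $C^2$ diffeomorphism of $\mathbb R^n$, and $\partial m/\partial z=(G^{-1}-W)^{-1}$.

Put $p=\nabla F$ and $q^\top=\mathbf 1^\top(I-GW)^{-1}$. Then $p=Gq>0$, and

$$
q_j=1+\sum_iw_{ij}p_i,\qquad g_j'(x_j)=p_j/q_j. \tag{4}
$$

Thus $F$ and $W$ determine $G$, and hence $\partial m/\partial z$. **To prove identification, it suffices to show that $\tilde W=W$.**

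Subtracting the equations of two structures at the same $z$ gives

$$
(I-\bar G\tilde W)(\tilde m-m)=(\tilde g-g)(x)+\bar G(\tilde W-W)m, \tag{5}
$$

where $\bar G$ is diagonal with entries $\int_0^1\tilde g_i'(x_i+t(\tilde x_i-x_i))\,dt$.

**Lemma 1.** *The Hessian of $F$ at $z^0$ is nonsingular if and only if $g_j''(x_j(z^0))\neq0$ for all $j$. In that case $p$ is a $C^1$ coordinate system near $z^0$. There, $x_j=\chi_j(q_j/p_j)$ and $m_j=\mu_j(q_j/p_j)$ for $C^1$ functions $\chi_j,\mu_j$ with $\mu_j'=-(g_j')^3/g_j''\ne0$. Moreover,*

$$
F-p^\top z=\sum_j\Pi_j(q_j,p_j),\qquad \Pi_j(\alpha,\beta)=\alpha\mu_j(\alpha/\beta)-\beta\chi_j(\alpha/\beta), \tag{6}
$$

*and $\partial_\alpha\Pi_j=\mu_j(\alpha/\beta)$.*

*Proof.* The map $z\mapsto p$ factors as $z\mapsto x\mapsto(g_j'(x_j))_j\mapsto p$. The first map is a diffeomorphism. The last is smooth, with a smooth inverse given by (4). This proves the criterion.

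Define $\chi_j(r)$ locally by $g_j'(\chi_j(r))=1/r$, and put $\mu_j=g_j\circ\chi_j$. Differentiation gives the formula for $\mu_j'$ and the relation $\chi_j'=r\mu_j'$, which yields $\partial_\alpha\Pi_j$. Finally, $z=x-Wm$ gives $F-p^\top z=\sum_j(q_jm_j-p_jx_j)$. ∎

Let $e_j$ be the $j$th unit vector. To a line $\ell=v+\mathbb Re_j$ with $v_j=0$, attach the linear surjection

$$
\pi_\ell:\mathbb R^{n+1}\to\mathbb R^2,\qquad \pi_\ell(p_0,p)=(p_0+v^\top p,\ p_j).
$$

Region $j$ is represented by the line $\ell_j=We_j+\mathbb Re_j$, so that $\pi_{\ell_j}(1,p)=(q_j,p_j)$. For $i\ne j$, the lines $\ell_i$ and $\ell_j$ meet exactly when $i$ and $j$ are twins.

Higher derivatives are taken in the sense of distributions. We have $\partial_V(f\circ\pi_\ell)=(\partial_{\pi_\ell V}f)\circ\pi_\ell$, which vanishes when $V\in\ker\pi_\ell$.

**Lemma 2.** *If $\ell$ and $\ell'$ have different directions, then $\pi_\ell(\ker\pi_{\ell'})$ is nonzero, and it is all of $\mathbb R^2$ when they are disjoint. If they are parallel and distinct, it contains $(1,0)$.*

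*Proof.* Write $\ell=v+\mathbb Re_j$ and $\ell'=v'+\mathbb Re_k$, first with $k\ne j$. A pair $(\alpha,\beta)$ annihilates $\pi_\ell(\ker\pi_{\ell'})$ exactly when $\alpha(p_0+v^\top p)+\beta p_j$ is a combination of the components of $\pi_{\ell'}$. This means that $\alpha v+\beta e_j=\alpha v'+\beta'e_k$ for some $\beta'$. If $\alpha=0$ then $\beta=0$, and if $\alpha\ne0$ the lines meet.

For parallel distinct lines, choose $p$ with $p_j=0$ and $(v-v')^\top p=1$, and put $p_0=-v'^\top p$. ∎

Call a function *separable* if it has the form $d(x)=(d_1(x_1),\dots,d_n(x_n))$.

**Lemma 3.** *Let $\theta$ be a structure without twins. Let $\Omega$ be a connected finite union of bounded open boxes in index space, containing a point where all $g_j''$ are nonzero. For $\nu\in\{1,2\}$ there are $\delta,C>0$ with the following property.*

*Let $\bar G(x)$, $\bar W$ and $\bar m(x)$ be within $\delta$ of $G(x)$, $W$ and $g(x)$, uniformly on $\Omega$. Suppose that*

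$$
(I-\bar G\bar W)h=d+\bar GE\bar m,\qquad \int_\Omega h\in\mathbb R\mathbf 1, \tag{7}
$$

*where $h\in L^\nu(\Omega;\mathbb R^n)$, $d$ is separable, and $E$ is a matrix with zero diagonal. Then $|E|+\|h\|_\nu\le C\|\mathbf 1^\top h\|_\nu$.*

*Proof.* Otherwise there is a sequence of solutions with $\delta_N\to0$, $|E^N|+\|h^N\|_\nu=1$ and $\mathbf 1^\top h^N\to0$. Then $d^N$ is bounded in $L^\nu$, and

$$(I-GW)h^N=d^N+GE^Nm+o(1)\quad\text{in }L^\nu,$$

where $m=g(x)$.

*Passing to a limit.* Multiplying by $q^\top$ gives $\sum_kq_kd_k^N+p^\top E^Nm\to0$. Divide by $q_j$ and average over the other coordinates in one of the boxes. The functions $q$, $p$ and $m$ are $C^1$, so $d_j^N$ is the sum of a term tending to zero in $L^\nu$ and a term bounded in $C^1$.

Along a subsequence, $E^N$ and $d^N$ therefore converge, and so does $h^N$. The limit $d$ is $C^1$, by the same averaging. The limits satisfy $|E|+\|h\|_\nu=1$, $\mathbf 1^\top h=0$, and

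$$
(I-GW)h=d+GEm,\qquad \sum_k\big[q_kd_k(x_k)+(E^\top p)_k\,m_k\big]=0. \tag{8}
$$

*The matrix $E$ is zero.* Near the point of nonzero curvature, use the coordinates $p$ of Lemma 1. Extend the second identity in (8) homogeneously to $(p_0,p)$. Its $k$th term is a function of $\pi_{\ell_k}$ plus a linear form times another such function. Any two derivatives along $\ker\pi_{\ell_k}$ annihilate this term.

Suppose that column $j$ of $E$ is nonzero. Since $E_{jj}=0$, there is $V\in\ker\pi_{\ell_j}$ at which the form $(E^\top p)_j$ equals one. The derivative $\partial_V$ turns the $j$th term into $\mu_j(q_j/p_j)$.

Now annihilate each other term by two derivatives. The lines are pairwise disjoint, so by Lemma 2 these derivatives can be chosen to act on $\mu_j(\alpha/\beta)$ in arbitrary directions. Hence $\mu_j(\alpha/\beta)$ is locally a polynomial. Being homogeneous of degree zero, it is constant. This contradicts $\mu_j'\ne0$.

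*The function $h$ is zero.* Now $h=(I-GW)^{-1}d$ is $C^1$. Differentiating in $x_j$ gives

$$
(I-GW)\,\partial_jh=\big(d_j'+g_j''\,(Wh)_j\big)e_j .
$$

Multiply by $q^\top$. The left side becomes $\partial_j(\mathbf 1^\top h)=0$, so the scalar on the right vanishes. Thus $\partial_jh=0$ for all $j$, and $h$ is constant on $\Omega$. It belongs to both $\mathbb R\mathbf 1$ and $\mathcal C$, so it is zero. This contradicts $|E|+\|h\|_\nu=1$. ∎

## Appendix B. Proof of Theorem 1

**i)** Let $\tilde F=F$ on $\mathcal Z$. The Hessians agree, so Lemma 1 applies to both structures. Each $\Pi_j$ is homogeneous of degree one, and (6) gives

$$
\sum_j\Pi_j\circ\pi_{\ell_j}=\sum_j\tilde\Pi_j\circ\pi_{\tilde\ell_j} \tag{9}
$$

on a ball around $(1,p(z^0))$. Suppose that $J=\{j:\ell_j\ne\tilde\ell_j\}$ is nonempty, and fix $j\in J$.

We claim that at least two of the $2n-2$ lines $\ell_k,\tilde\ell_k$ with $k\ne j$ meet $\ell_j$. Suppose not, and single out one of them so that the others are disjoint from $\ell_j$. By Lemma 2 we can apply to (9):

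1. a derivative that annihilates the term of $\tilde\ell_j$ and acts on $\Pi_j$ as $\partial_\alpha$;
2. a derivative that annihilates the singled-out term and acts on $\Pi_j$ in some direction $a\ne0$;
3. $2n-3$ derivatives that annihilate the remaining terms and act on $\Pi_j$ in arbitrary directions.

It follows that

$$
\partial_a\,\mu_j(\alpha/\beta)=\mu_j'(\alpha/\beta)\,\frac{a_1\beta-a_2\alpha}{\beta^2}
$$

is a polynomial on an open set. It is homogeneous of degree $-1$, so it vanishes. This contradicts $\mu_j'\ne0$ and proves the claim.

Since there are no twins, the lines meeting $\ell_j$ are of the form $\tilde\ell_k$ with $k\in J\setminus\{j\}$. The bipartite intersection graph between $\{\ell_j\}_{j\in J}$ and $\{\tilde\ell_k\}_{k\in J}$ thus has $2|J|$ vertices and at least $2|J|$ edges. It contains a cycle

$$\ell_{j_1},\tilde\ell_{k_1},\dots,\ell_{j_L},\tilde\ell_{k_L},$$

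with $L\ge2$, distinct $j_l$ and distinct $k_l$.

The line $\tilde\ell_{k_l}$ meets both $\ell_{j_l}$ and $\ell_{j_{l+1}}$. Hence

$$
w_{i,j_l}=\tilde w_{i,k_l}=w_{i,j_{l+1}}\qquad\text{for all } i\notin\{j_l,j_{l+1},k_l\}.
$$

The pair $(j_l,j_{l+1})$ has a witness, so its only witness is $k_l$. The case $L=2$ is impossible because $k_1\ne k_2$. We have found a rainbow cycle, contrary to Assumption 3. Therefore $\tilde W=W$.

**ii)** We first construct a closed polygon in $[0,\infty)^n$ and a nonempty set $J$ with the following property. For each $j\in J$ the polygon has exactly two edges in direction $e_j$, one on $\ell_j$ and one on a different line $\tilde\ell_j$. It has no other edges.

If $i,j$ are twins, their lines meet at a point $v\ge0$. Take the square with vertices $v$, $v+e_i$, $v+e_i+e_j$ and $v+e_j$.

If there are no twins, take a rainbow cycle $(j_l)$ with witnesses $(k_l)$. Let $v_l\in\ell_{j_l}$ have $j_l$th coordinate $w_{j_l,j_{l+1}}$. Let $v_l'\in\ell_{j_{l+1}}$ have $j_{l+1}$th coordinate $w_{j_{l+1},j_l}$. These two points differ exactly in coordinate $k_l$. Take the polygon $v_1,v_1',v_2,v_2',\dots,v_L,v_L'$.

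The polygon closes and the $k_l$ are distinct. So each displacement $v_l'-v_l$ must be undone by an edge on $\ell_{k_l}$. Hence the sets $\{k_l\}$ and $\{j_l\}$ coincide, and we call this set $J$. The line through $v_l$ and $v_l'$ differs from $\ell_{k_l}$, since otherwise $k_l$ and $j_l$ would be twins.

In either case, orient the polygon. Coordinate $j\in J$ goes from some $a_j$ to some $b_j\ne a_j$ along $\ell_j$, and returns along $\tilde\ell_j$. For $j\notin J$ put $\tilde\ell_j=\ell_j$, $a_j=0$ and $b_j=1$. The lines $\tilde\ell_j$ define a nonnegative matrix $\tilde W\ne W$ with zero diagonal.

With $\Lambda(t)=t\log t$, set

$$
\Pi_j(\alpha,\beta)=\Lambda(\alpha+b_j\beta)-\Lambda(\alpha+a_j\beta)-(b_j-a_j)\Lambda(\beta).
$$

The increments of $v\mapsto\Lambda(p_0+v^\top p)$ around the polygon sum to zero. This gives (9), with $\tilde\Pi_j=\Pi_j$, for all positive $(p_0,p)$.

For $r=\alpha/\beta$, we have $\partial_\alpha\Pi_j=\mu_j(r)$ and $\partial_\beta\Pi_j=-\chi_j(r)$, where

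$$
\mu_j(r)=\log\frac{r+b_j}{r+a_j},\qquad \chi_j(r)=a_j\log(r+a_j)-b_j\log(r+b_j).
$$

Since $\chi_j'=r\mu_j'\ne0$, the relation $g_j(\chi_j(r))=\mu_j(r)$ defines a function with slope $1/r$ and nonzero second derivative.

Take $p_0=1$ and $p$ near $\eta\mathbf 1$. The ratios $r_j=q_j/p_j$ and $\tilde r_j=\tilde q_j/p_j$ lie in a compact subinterval of $(1/(2\eta),\infty)$. Extend $g_j$ from the corresponding interval to a $C^2$ function on $\mathbb R$ with $0<g_j'\le3\eta$. For small $\eta$, both $(W,g)$ and $(\tilde W,g)$ are structures.

Differentiating (9) in $p_i$ and in $p_0$ gives

$$
\chi_i(r_i)-\sum_jw_{ij}\mu_j(r_j)=\chi_i(\tilde r_i)-\sum_j\tilde w_{ij}\mu_j(\tilde r_j),\qquad \sum_j\mu_j(r_j)=\sum_j\mu_j(\tilde r_j).
$$

Call the first common value $z_i$. Then $m_j=\mu_j(r_j)$ and $\tilde m_j=\mu_j(\tilde r_j)$ solve the two models at the same $z$, and they have the same total. As in Lemma 1, $p\mapsto z$ is a local diffeomorphism, so these points cover a ball $\mathcal Z$.

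If $\tilde m-m$ were constant, we would have $\tilde G^{-1}-\tilde W=G^{-1}-W$, which forces $\tilde W=W$.

**iii)** Suppose that $\ell_j\ne\tilde\ell_j$ in (9). Apply the first derivative used in part i). Each of the $N=2n-2$ terms of index $k\ne j$ is annihilated by $\partial_{p_j}-\omega\,\partial_{p_0}$, where $\omega$ is $w_{jk}$ or $\tilde w_{jk}$. Therefore

$$
0=\prod_{l=1}^N(\partial_\beta-\omega_l\partial_\alpha)\,\mu_j(\alpha/\beta)=(-\beta)^{-N}\,\frac{d^{N-1}}{dr^{N-1}}\Big[\mu_j'(r)\prod_{l=1}^N(r+\omega_l)\Big].
$$

The second equality follows by induction, from Leibniz's rule and

$$(\partial_\beta-\omega\partial_\alpha)\big(\beta^{-N}f(r)\big)=-\beta^{-N-1}\big(Nf+(r+\omega)f'\big).$$

Thus $\mu_j'=-(g_j')^3/g_j''$ is a rational function of $r=1/g_j'$, contrary to the hypothesis.

The logistic function satisfies $(g'')^2=(g')^2(1-4g')$. The normal distribution function satisfies $(g'')^2=-2(g')^2\log(\sqrt{2\pi}\,g')$. In neither case is $g''$ rational in $g'$, and affine changes of variable preserve this property. ∎

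## Appendix C. Proof of Theorem 2

Let $\varphi_\sigma$ be the density of $u_t$. For each real $a$,

$$\mathbf 1\{F\le a\}*\varphi_\sigma=\mathbf 1\{\tilde F\le a\}*\varphi_{\tilde\sigma}$$

on $\mathcal Z$. Both sides are real analytic, so the identity holds on $\mathbb R^n$. Gaussian convolution is injective on bounded functions, because its Fourier multiplier has no zeros.

If $\sigma<\tilde\sigma$, then $\mathbf 1\{F\le a\}$ agrees almost everywhere with the continuous function $\mathbf 1\{\tilde F\le a\}*\varphi_{\sqrt{\tilde\sigma^2-\sigma^2}}$. This is impossible for $a=F(0)$, since $F$ is strictly increasing. The case $\tilde\sigma<\sigma$ is symmetric. Hence $\tilde\sigma=\sigma$, and injectivity gives $\tilde F=F$ on $\mathbb R^n$.

Let $a_j=\inf g_j'$ and $b_j=\sup g_j'$, so that $a_j<b_j$. As $z$ ranges over $\mathbb R^n$, so does $x$. By (4), the closure of the range of $\nabla F$ is the polytope

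$$
\mathcal P=\{p\ge0:\ a_jq_j\le p_j\le b_jq_j\ \text{ for all }j\},\qquad q=\mathbf 1+W^\top p .
$$

The map $p\mapsto(p_j/q_j)_j$ takes $\mathcal P$ diffeomorphically onto $\prod_j[a_j,b_j]$. So the hyperplane $p_j=b_jq_j$ carries a facet.

The structure $\tilde\theta$ gives a second description of $\mathcal P$, in which this hyperplane must appear. The hyperplane misses the origin, so for some $k$ and some $\tau>0$,

$$
1+\sum_iw_{ij}p_i-p_j/b_j\equiv1+\sum_i\tilde w_{ik}p_i-p_k/\tau .
$$

Each side has exactly one negative coefficient. Hence $k=j$, and the $j$th columns of $W$ and $\tilde W$ agree. The conclusion follows from Appendix A. ∎

## Appendix D. Proof of Theorem 3

Suppose that (3) fails with constant $N$ for a pair $(\theta^N,\tilde\theta^N)$, for every $N$. The left side of (3) is bounded, so $\|\tilde F^N-F^N\|_{L^2(\mathcal Z)}\to0$. Along a subsequence, $\theta^N\to\theta\in\Theta_0$ and $\tilde\theta^N\to\tilde\theta\in\Theta$. Theorem 1 gives $\tilde W=W$ and $\tilde m=m+c$ on $\mathcal Z$.

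The set $x_\theta(\mathcal Z)$ is open and connected. Choose $\Omega$ as in Lemma 3, containing $x_\theta(K)$ and $x_\theta(z^0)$, with closure in $x_\theta(\mathcal Z)$. For large $N$, the map $x\mapsto x-W^Ng^N(x)$ takes $\Omega$ onto a set that contains $K$ and lies in $\mathcal Z$. Its Jacobian determinant is bounded above and below. Use this map to regard both members of the $N$th pair as functions on $\Omega$.

Let $c^N$ be the orthogonal projection on $\mathcal C$ of the average of $\tilde m^N-m^N$ over $\Omega$. Then $c^N\to c$. After shifting $\tilde\theta^N$ by $c^N$:

- $h=\tilde m^N-m^N$ has integral in $\mathbb R\mathbf 1$;
- $\tilde x^N-x\to0$ uniformly on $\Omega$;
- $\tilde g_i^N$ converges locally in $C^1$ to a function equal to $g_i$ on the open set $x_{\theta,i}(\mathcal Z)$.

Consequently $\bar G\to G$ uniformly on $\Omega$ in (5). For large $N$, equation (5) is an instance of (7), with $d=\tilde g^N-g^N$, $E=\tilde W^N-W^N$ and $\mathbf 1^\top h=\tilde F^N-F^N$. Lemma 3 with $\nu=2$ now gives (3) for these pairs with a fixed constant, which is a contradiction. ∎

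## Appendix E. Proof of Theorem 4

**i)** For $\theta\in\Theta$ and $z\in\mathcal B$, all indices lie in a fixed interval $[-R,R]$. By (5), $F$ depends in a Lipschitz way on $W$ and on the restriction of $g$ to this interval, in the supremum norm. A bounded class of smoothness $s$ on an interval has $\epsilon$-entropy $O(\epsilon^{-1/s})$ (Kolmogorov and Tikhomirov, 1959). Hence $\log(2|\Theta_T|)\le CT\epsilon_T^2$.

Write $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_T$ for the empirical norm and inner product. Let $F^*$ be a national mean from $\Theta_T$ within $\epsilon_T$ of $F$, and put

$$
S=\max_{\theta'\in\Theta_T}\frac{|\langle\varepsilon,F_{\theta'}-F^*\rangle_T|}{\|F_{\theta'}-F^*\|_T},\qquad \text{with } 0/0=0 .
$$

Assumption 4 gives $\mathbb E\exp(\sum_ta_t\varepsilon_t)\le\exp(\kappa|a|^2/(1-|\phi|)^2)$. Conditionally on the indicators, $S$ is thus a maximum of sub-Gaussian variables with variance parameter $O(1/T)$. So $\mathbb ES^2\le C\epsilon_T^2$.

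The definition of $\hat\theta$ gives

$$\|\hat F-F\|_T^2\le\epsilon_T^2+2S\big(\|\hat F-F\|_T+\epsilon_T\big).$$

Therefore $\mathbb E\|\hat F-F\|_T^2\le C\epsilon_T^2$.

To pass to $L^2(\mathcal Z)$, let $B$ bound every difference $f=F_{\theta'}-F$ on $\mathcal B$. Condition successively along the multiples of $b$, using $e^{-t}\le1-t/2$ on $[0,1]$. This gives

$$
\mathbb E\exp\Big\{B^{-2}\Big(\frac{\lfloor T/b\rfloor}{2\kappa}\|f\|^2_{L^2(\mathcal Z)}-T\|f\|_T^2\Big)\Big\}\le1 .
$$

Summing over $\Theta_T$ and applying Jensen's inequality yields

$$
\mathbb E\|\hat F-F\|_{L^2(\mathcal Z)}^2\le C\epsilon_T^2. \tag{10}
$$

Theorem 3 completes the proof.

**ii)** Let $\Theta_0$ consist of the elements of $\Theta$ with $W=W^*$ and $\|g-g^*\|_{C^2(\mathbb R)}\le\delta$. It is compact, and its elements satisfy Assumptions 2–3 for small $\delta$.

Choose a box $\Omega$ whose closure lies in $x_{\theta^*}(\operatorname{int}K)$, with first side $(x_*,x_*+2\eta)$. Let $\zeta\not\equiv0$ be smooth with support in $(-1,0)$. For $\omega\in\{0,1\}^L$, change only the first response, to

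$$
g_1^\omega(x)=g_1^*(x)+aL^{-s}\sum_{k=1}^L\omega_k\,\zeta\big(L(x-x_*)/\eta-k\big).
$$

For small $a$, these structures belong to $\Theta_0$, and each associates $\Omega$ with a subset of $K$.

By (5), $|m^{\omega'}-m^\omega|$ lies between two constant multiples of $|(g_1^{\omega'}-g_1^\omega)(x_1^\omega)|$. The Kullback–Leibler divergences between the panels are therefore at most $CTa^2L^{-2s}$.

In the coordinates $x^\omega$, the difference $m^{\omega'}-m^\omega$ vanishes on half of $\Omega$. Subtracting a constant can therefore remove at most half of its squared norm on $\Omega$. It follows that

$$
\Delta_K(m^{\omega'},m^\omega)^2\ge C^{-1}a^2L^{-2s-1}\,\#\{k:\omega_k\ne\omega_k'\}.
$$

For $L\ge8$ there are at least $2^{L/8}$ vectors $\omega$ with pairwise Hamming distances at least $L/8$ (Tsybakov, 2009, Lemma 2.9). Take $L\asymp T^{1/(2s+1)}$, and take $a$ so small that the divergences are below $L/200$. Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives the lower bound.

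**iii)** Compute $\hat\theta$ from the periods $t\le t_0=\lfloor T/2\rfloor$. By (10) and $s\ge3$,

$$\rho:=\|\hat F-F\|_{L^2(\mathcal Z)}=O_P(T^{-3/7}).$$

Let $\mathcal H$ be the Hilbert space of pairs $(d,E)$, where $d_j\in H^1[-R,R]$ and $E$ has zero diagonal. For $z\in K$, define

$$
\mathcal L(d,E)(z)=\sum_j\hat q_j\,d_j(\hat x_j)+\hat p^\top E\hat m .
$$

These are uniformly bounded linear functionals on $\mathcal H$.

*A representation of $E_{ij}$.* We claim that, for sufficiently small $\rho$,

$$
|E|\le C\|\mathcal L(d,E)\|_{L^1(K)}\qquad\text{for all }(d,E)\in\mathcal H. \tag{11}
$$

Otherwise, take structures $\hat\theta^N\in\Theta$ with $\hat F^N\to F$ that violate (11) with constant $N$. Shifting $\hat\theta^N$ only redefines the separable function $d$, because $\hat p_j=\hat q_j\hat g_j'(\hat x_j)$. By compactness and Theorem 1, we may therefore assume that $\hat W^N\to W$ and that $\hat g^N\to g$ in $C^1$ on a small box $\Omega$ around $x(z^0)$. Choose the box with closure in $x(\operatorname{int}K)$.

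Use $\hat x$ as the coordinate and put $h=(I-\hat G\hat W)^{-1}(d+\hat GE\hat m)$. Then $\mathbf 1^\top h=\mathcal L(d,E)$. Subtracting a suitable $c\in\mathcal C$ from $h$ puts its integral in $\mathbb R\mathbf 1$. This replaces $d$ by the separable function $d-(I-\hat G\hat W)c$. Lemma 3 with $\nu=1$ now gives a contradiction, which proves (11).

Fix $i\ne j$. By (11) and the Hahn–Banach theorem, there is $\psi$ supported on $K$ such that

$$
|\psi|\le C,\qquad \int_K\psi\,\mathcal L(d,E)\,dz=E_{ij}\quad\text{for all }(d,E)\in\mathcal H. \tag{12}
$$

*The estimator.* Consider weights $\gamma_t$ that vanish unless $t>2T/3$ and $z_t\in K$. Let $D(\gamma)$ be the norm in $\mathcal H^*$ of the functional

$$(d,E)\mapsto \frac1T\sum_t\gamma_t\mathcal L(d,E)(z_t)-E_{ij}.$$

Choose $\gamma$ to minimize $\max_t|\gamma_t|+\sqrt T\,D(\gamma)$, and set

$$
\check w_{ij}=\hat w_{ij}+\frac1T\sum_t\gamma_t\big(y_t-\hat F(z_t)\big). \tag{13}
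$$

To bound the minimum, let $\mathcal T$ be the set of multiples of $b$ in $(2T/3,T]$. Try the bounded weights $\gamma_t=(T/|\mathcal T|)\,\psi(z_t)/f_t(z_t)$ on $\mathcal T$. For large $T$, (12) shows that the functional defining $D$ is then an average of bounded martingale differences in $\mathcal H^*$. Its mean squared norm is $O(1/T)$. The minimizing weights therefore satisfy

$$\max_t|\gamma_t|=O_P(1),\qquad D(\gamma)=O_P(T^{-1/2}).$$

*The linearization error.* By Theorem 3, we can shift the true structure so that $|W-\hat W|+\|m-\hat m\|_{L^2(K)}\le C\rho$. Put $d=g-\hat g$ and $E=W-\hat W$. This pair is bounded in $\mathcal H$.

Apply (5) with $\hat\theta$ in the role of $\theta$ and the true structure in the role of $\tilde\theta$, and multiply by $\hat q^\top$. This gives $F-\hat F=\mathcal L(d,E)+Q$, where

$$
|Q|\le C\big(|\bar G-\hat G|+|E|\big)\big(|m-\hat m|+|E|\big).
$$

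Since $g'$ is Lipschitz, $|\bar G-G|\le C(|m-\hat m|+|E|)$. By (4), $|G-\hat G|\le C(|\nabla F-\nabla\hat F|+|E|)$.

The function $f=F-\hat F$ is bounded in $C^2$. Take a smooth cutoff $\vartheta\ge0$ supported in $\mathcal Z$ and equal to one on $K$. Then

$$
\|\nabla f\|_{L^2(K)}^2\le-\int f\operatorname{div}(\vartheta\nabla f)\le C\rho .
$$

The Cauchy–Schwarz inequality now gives $\|Q\|_{L^1(K)}\le C\rho^{3/2}=o_P(T^{-1/2})$.

*Conclusion.* From (13),

$$
|\check w_{ij}-w_{ij}|\le C\,D(\gamma)+\frac1T\sum_t|\gamma_tQ(z_t)|+\frac1T\Big|\sum_t\gamma_t\varepsilon_t\Big| .
$$

The first term is $O_P(T^{-1/2})$. The second is $o_P(T^{-1/2})$, because $Q$ depends only on the first half of the sample and $f_t\le\kappa$.

For the third, write $\varepsilon_t=\phi^{t-t_0}\varepsilon_{t_0}+\sum_{t_0<v\le t}\phi^{t-v}\xi_v$. The weights are functions of the indicators and of the errors up to $t_0$. Given these variables, $\sum_t\gamma_t\varepsilon_t$ has second moment at most $C(T+\varepsilon_{t_0}^2)\max_t\gamma_t^2$. The third term is therefore $O_P(T^{-1/2})$. ∎
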